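\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage[margin=2.5cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[The stochastic proximal point method via sublevel sets]{Weak convergence of the stochastic proximal point method via distances to sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pischke's theorem that the stochastic proximal point method for a convex integral function on a separable Hadamard space almost surely converges weakly to a minimizer. The supermartingale argument which is normally applied to the distance from a minimizer applies equally to the distance from a sublevel set. The iterates visit each sublevel set above the minimum infinitely often, so these distances tend to zero, and an Opial-type argument gives the theorem. No separate analysis of the oscillation of the function values is needed. The proof uses only Doob's convergence theorem and textbook facts on Hadamard spaces.
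\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Consider the problem
\[
\min_{x\in X}F(x),\qquad F(x):=\int f(e,x)\,d\mu(e),
\]
where $\mu$ is a probability measure and each $f(e,\cdot)$ is convex. The stochastic proximal point method approaches it by repeatedly drawing a sample $e$ and taking a proximal step for $f(e,\cdot)$. For finite sums on Euclidean spaces, its convergence was analyzed by Bertsekas \cite{Bertsekas2011}.

A proximal step needs no linear structure, and Ba\v{c}\'ak carried the deterministic method \cite{Bacak2013}, its splitting variants \cite{Bacak2014b} and the general stochastic method \cite{Bacak2018} over to Hadamard spaces. For the last of these, he proved almost sure convergence when the space is locally compact, and asked whether weak convergence holds in general (Problem 6.6 in \cite{Bacak2023}). The question was open even for Hilbert spaces until Pischke \cite{Pischke2026b} answered it affirmatively. The purpose of this note is to give a simpler proof of that result.

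\subsection{Main results and related work}
Our setting is that of \cite{Bacak2018,Pischke2026b}. We are given a separable Hadamard space $(X,d)$, a probability space $(\Omega,\mathcal{F},\PP)$ and a complete probability space $(E,\mathcal{E},\mu)$. The function $f:E\times X\to(-\infty,+\infty]$ is a normal convex integrand: it is $\mathcal{E}\otimes\mathcal{B}(X)$-measurable, and every $f(e,\cdot)$ is proper, convex and lower semicontinuous. For $\lambda>0$, the proximal map
\[
\prox^f_\lambda(e,x):=\argmin_{y\in X}\left\{f(e,y)+\frac{1}{2\lambda}d^2(x,y)\right\}
\]
is then single-valued and jointly measurable (see \cite{Bacak2014a,Bacak2018}). Starting from a point $x_0\in X$, the method generates
\[
x_{n+1}:=\prox^f_{\lambda_n}(\xi_{n+1},x_n),\tag{SPPA}\label{SPPA}
\]
where the samples $\xi_{n+1}:\Omega\to E$ and the step sizes $\lambda_n>0$ satisfy
\[
\xi_1,\xi_2,\dots\text{ are independent with law }\mu,\qquad\sum_{n\in\NN}\lambda_n=+\infty,\qquad\sum_{n\in\NN}\lambda_n^2<+\infty.\tag{A1}\label{A1}
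\]
Ba\v{c}\'ak's growth condition asks for a point $p\in X$ and a positive $L\in L^2(E,\mu)$ such that, for all $e$ outside a $\mu$-null set,
\[
f(e,x)-f(e,y)\leq L(e)(1+d(x,p))d(x,y)\quad\text{for all }x,y\in X.\tag{A2}\label{A2}
\]

\begin{theorem}[Theorem 1.2 in \cite{Pischke2026b}]\label{main}
Let $f$ be a normal convex integrand over a separable Hadamard space $X$ whose mean $F$ is proper and has a minimizer. Suppose that \eqref{A1} and \eqref{A2} hold, and let $(x_n)$ be generated by \eqref{SPPA}.

Then there is a random variable $x_\infty$ with values in $\argmin F$ such that, almost surely, $(x_n)$ converges weakly to $x_\infty$.
\end{theorem}

The splitting method with random order (Theorem 1.3 in \cite{Pischke2026b}) is the special case where $\mu$ is uniform on a finite set.

The estimates of \cite{Bacak2018} already show that $d(x_n,z)$ converges a.s.\ for each minimizer $z$, and that $\liminf_n F(x_n)=\min F$ a.s. The difficulty is that the second fact concerns only one subsequence, whereas weak convergence requires control of all of them. In \cite{Pischke2026b}, which contains the only earlier proof known to us, this is overcome by showing $F(x_n)\to\min F$. For that, a stochastic version of a lemma of Alber, Iusem and Solodov \cite{AIS1998} is developed, using Kolmogorov's two-series theorem and an analysis of the excursions of $F(x_n)$ between two levels. The proof is completed by the weak lower semicontinuity of $F$ and a convergence theorem for stochastic quasi-Fej\'er sequences from \cite{Pischke2026a}. The latter rests on the Robbins--Siegmund theorem and on a nonlinear Pettis theorem, obtained by measurable selection.

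We avoid these tools by one observation (Lemma \ref{distances}): \emph{$d(x_n,C)$ converges a.s.\ for every nonempty set $C$ such that no value of $F$ inside $C$ exceeds a value of $F$ outside $C$.} If $C$ consists of one minimizer, this is the known fact above. If $C=\{F\leq\min F+\varepsilon\}$, then $d(x_n,C)$ vanishes infinitely often, so its limit is zero. Hence a single supermartingale argument supplies both hypotheses of an Opial-type lemma (Lemma \ref{opial}), which we prove in full, including the measurability of the limit.

The other steps are known in substance. Lemma \ref{opial} follows Opial's argument \cite{Opial1967}, adapted to Hadamard spaces in \cite{BSS2012}, and handles null sets through a countable dense set as in \cite{Bertsekas2011,CP2015,Pischke2026a}. Lemma \ref{step} is essentially due to Ba\v{c}\'ak \cite{Bacak2018}; see \cite{AsiDuchi2019,CC2026} for Euclidean counterparts. Obtaining measurability from approximate minimizers of a strongly convex function is a standard device, used for instance in \cite{CC2026}. Comparison with sublevel sets also has a history. It appears in the analysis of subgradient methods by Nedi\'c and Bertsekas \cite{NB2001} and Kiwiel \cite{Kiwiel2004}, and in the recent one-dimensional last-iterate bounds of \cite{BCCP2026}. Likewise, the fact that a gradient curve approaches all points of lower value underlies its self-contractedness \cite{DLS2010,Ohta2020}. Our contribution is to use the distance to a sublevel set as an almost supermartingale in the proof of Theorem \ref{main}, which to our knowledge has not been done before.

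\section{Preliminaries}

We collect here the standard facts used below; general references are \cite{Bacak2014a,BH1999} for the geometry and \cite{Klenke2020} for the probability.

A geodesic is an isometric map $\gamma:[0,l]\to X$. Call $g:X\to\RR$ \emph{strongly convex} if
\[
g(\gamma(tl))\leq(1-t)g(\gamma(0))+tg(\gamma(l))-t(1-t)l^2
\]
for every geodesic $\gamma$ and all $t\in[0,1]$. A Hadamard space is a complete metric space in which any two points are joined by a geodesic and every function $d^2(x,\cdot)$ is strongly convex. If $c$ minimizes a strongly convex function $g$, then
\[
d^2(c,y)\leq g(y)-g(c)\quad\text{for all }y\in X.\tag{Q}\label{Q}
\]
Indeed, the geodesic from $c$ to $y$ gives $g(c)\leq(1-t)g(c)+tg(y)-t(1-t)d^2(c,y)$, and it remains to subtract $g(c)$, divide by $t$ and let $t\downarrow0$.

Write $d(x,C):=\inf_{y\in C}d(x,y)$. A nonempty closed convex set $C\subseteq X$ has a metric projection $P:X\to C$, which satisfies $d(x,Px)=d(x,C)$ and $d(Px,Py)\leq d(x,y)$ for all $x,y\in X$ (Proposition II.2.4 in \cite{BH1999}).

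For a bounded sequence $(y_n)$, the function $r(y):=\limsup_n d^2(y_n,y)$ inherits strong convexity from the $d^2(y_n,\cdot)$. It has a unique minimizer (Proposition 7 in \cite{DKS2006}), the \emph{asymptotic center} of $(y_n)$. A bounded sequence \emph{converges weakly} to $x$ if all of its subsequences have asymptotic center $x$.

Finally, we use Doob's theorem: a supermartingale $(M_n)$ with $\sup_n\EE[M_n^-]<+\infty$ converges almost surely (a.s.), see Theorem 11.4 in \cite{Klenke2020}. Convergence of real sequences always means convergence to a finite limit. We write $\EE_n$ for the conditional expectation given $\mathsf{F}_n:=\sigma(\xi_1,\dots,\xi_n)$.

\section{Main results}

\subsection{Key lemmas}
The first lemma contains the probabilistic part of the proof. It needs only a one-step inequality for the iteration, in which it is important that the error term does not depend on the comparison point $y$.

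\begin{lemma}\label{distances}
Assume \eqref{A1}. Let $F:X\to\RR$ be a Borel function with a minimizer $q$, let $K\geq0$, and let $T_n:E\times X\to X$ be measurable maps such that
\[
\int d^2(T_n(e,x),y)\,d\mu(e)\leq d^2(x,y)-2\lambda_n(F(x)-F(y))+K\lambda_n^2(1+d^2(x,q))\tag{$*$}\label{star}
\]
for all $x,y\in X$ and $n\in\NN$. Given $x_0\in X$, put $x_{n+1}:=T_n(\xi_{n+1},x_n)$. Then:
\begin{enumerate}
\item $\liminf_n F(x_n)=\min F$ a.s.
\item If $C\subseteq X$ is nonempty and $F(y)\leq F(x)$ whenever $y\in C$ and $x\notin C$, then $d(x_n,C)$ converges a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x_n$ is $\mathsf{F}_n$-measurable and $\xi_{n+1}$ is independent of $\mathsf{F}_n$ with law $\mu$, we have $\EE_n[h(x_{n+1})]=\int h(T_n(e,x_n))\,d\mu(e)$ for every Borel function $h\geq0$.

(1) Put $a_n:=1+\EE[d^2(x_n,q)]$. Take $x=x_n$ and $y=q$ in \eqref{star} and move the term involving $F$ to the left. All terms are then nonnegative, and taking expectations gives
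\[
a_{n+1}+2\lambda_n\EE[F(x_n)-\min F]\leq(1+K\lambda_n^2)a_n.
\]
Hence $\sup_n a_n\leq a_0\exp(K\sum_n\lambda_n^2)<+\infty$, so the errors $\eta_n:=K\lambda_n^2(1+d^2(x_n,q))$ satisfy $\EE[\sum_n\eta_n]=K\sum_n\lambda_n^2a_n<+\infty$. Summing the last display over $n$ now yields
\[
2\,\EE\Big[\sum_{n\in\NN}\lambda_n(F(x_n)-\min F)\Big]\leq a_0+K\sum_{n\in\NN}\lambda_n^2a_n<+\infty.
\]
The series inside the expectation is thus finite a.s., and (1) follows from $\sum_n\lambda_n=+\infty$.

(2) For every $x\in X$ we have
\[
\int d^2(T_n(e,x),C)\,d\mu(e)\leq d^2(x,C)+K\lambda_n^2(1+d^2(x,q)).
\]
Indeed, the left-hand side is at most that of \eqref{star} for any $y\in C$. If $x\in C$, choose $y=x$. If $x\notin C$, then $F(x)-F(y)\geq0$ for all $y\in C$, so we may drop this term and take the infimum over $y\in C$.

Consequently $\EE_n[d^2(x_{n+1},C)]\leq d^2(x_n,C)+\eta_n$. The variables
\[
M_n:=d^2(x_n,C)-\sum_{i<n}\eta_i
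\]
are therefore integrable and form a supermartingale, bounded below by the integrable variable $-\sum_i\eta_i$. By Doob's theorem, $M_n$ converges a.s. As $\sum_i\eta_i$ converges a.s., so does $d^2(x_n,C)$.
\end{proof}

The second lemma turns convergence of distances into weak convergence.

\begin{lemma}\label{opial}
Let $S_1,S_2,\dots$ be closed convex subsets of the separable Hadamard space $X$ with $Z:=\bigcap_kS_k\neq\emptyset$. Let $(x_n)$ be a sequence of $X$-valued random variables such that $d(x_n,z)$ converges a.s.\ for each $z\in Z$, and $d(x_n,S_k)\to0$ a.s.\ for each $k$. Then $(x_n)$ a.s.\ converges weakly to a $Z$-valued random variable.
\end{lemma}

\begin{proof}
Let $(z_i)$ be a dense sequence in $Z$, and let $\Omega_0\in\mathcal{F}$ be an event of probability one on which the assumed convergences hold for all $z_i$ and all $S_k$. Since the functions $d(x_n,\cdot)$ are $1$-Lipschitz, on $\Omega_0$ the limit
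\[
\rho(z):=\lim_{n\to\infty}d^2(x_n,z)
\]
exists for every $z\in Z$ and is continuous in $z$. In particular, $(x_n)$ is bounded there. For $j\geq1$, let $u_j$ be the first $z_i$ with $\rho(z_i)\leq\inf_Z\rho+1/j$. This is a measurable function on $\Omega_0$, because each $\rho(z_i)$ is measurable and $\inf_Z\rho=\inf_i\rho(z_i)$.

Fix $\omega\in\Omega_0$ and a subsequence $(y_n)$ of $(x_n(\omega))$. Let $c$ be its asymptotic center, that is the minimizer of $r:=\limsup_n d^2(y_n,\cdot)$. If $P$ is the projection onto $S_k$, then
\[
d(y_n,Pc)\leq d(y_n,Py_n)+d(Py_n,Pc)\leq d(y_n,S_k)+d(y_n,c).
\]
So $r(Pc)\leq r(c)$, and hence $c=Pc\in S_k$. As $k$ was arbitrary, $c\in Z$. Since $r=\rho$ on $Z$, it follows that $r(c)=\inf_Z\rho$, and \eqref{Q} gives
\[
d^2(c,u_j(\omega))\leq r(u_j(\omega))-r(c)\leq1/j.
\]
Thus $x_\infty(\omega):=\lim_ju_j(\omega)$ exists, lies in $Z$ and equals $c$. The $u_j$ do not depend on the chosen subsequence, so $(x_n(\omega))$ converges weakly to $x_\infty(\omega)$. Being a pointwise limit of measurable functions, $x_\infty$ is measurable on $\Omega_0$, and we extend it to $\Omega$ by a constant in $Z$.
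\end{proof}

\subsection{Derivation of the main result}
We now work under the hypotheses of Theorem \ref{main} and fix $q\in\argmin F$. If $e$ satisfies \eqref{A2}, then $f(e,\cdot)$ is finite everywhere, since it is finite at some point, and
\[
|f(e,x)-f(e,y)|\leq L(e)(1+\max\{d(x,p),d(y,p)\})d(x,y).
\]
Both $L$ and $f(\cdot,q)$ are integrable, the latter because $F(q)$ is finite. Hence $F$ is real-valued and Lipschitz on bounded sets. It is also convex, so its sublevel sets are closed and convex. It remains to verify \eqref{star}.

\begin{lemma}[essentially Ba\v{c}\'ak \cite{Bacak2018}]\label{step}
The maps $T_n:=\prox^f_{\lambda_n}$ satisfy \eqref{star} with $K:=2(1+d(p,q))^2\int L^2\,d\mu$.
\end{lemma}

\begin{proof}
Let $e$ satisfy \eqref{A2}, and put $u:=T_n(e,x)$ and $s:=\lambda_nL(e)(1+d(x,p))$. The point $u$ minimizes the strongly convex function $d^2(x,\cdot)+2\lambda_nf(e,\cdot)$. Applying \eqref{Q} and then \eqref{A2}, we get
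\begin{align*}
d^2(u,y)&\leq d^2(x,y)-2\lambda_n(f(e,u)-f(e,y))-d^2(x,u)\\
&\leq d^2(x,y)-2\lambda_n(f(e,x)-f(e,y))+2s\,d(x,u)-d^2(x,u)\\
&\leq d^2(x,y)-2\lambda_n(f(e,x)-f(e,y))+s^2.
\end{align*}
Since $1+d(x,p)\leq(1+d(p,q))(1+d(x,q))$, we have
\[
s^2\leq2(1+d(p,q))^2L^2(e)\,\lambda_n^2(1+d^2(x,q)).
\]
Integrating over $e$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $k\geq1$, let $S_k:=\{x\in X\mid F(x)\leq\min F+1/k\}$. These sets are closed and convex, and their intersection is $Z:=\argmin F$. By Lemma \ref{step}, we may apply Lemma \ref{distances} to \eqref{SPPA}. The hypothesis of item (2) holds for $C=\{z\}$ with $z\in Z$ and for $C=S_k$, so each of $d(x_n,z)$ and $d(x_n,S_k)$ converges a.s. By item (1), a.s.\ $x_n\in S_k$ for infinitely many $n$, and therefore $d(x_n,S_k)\to0$ a.s. The theorem now follows from Lemma \ref{opial}.
\end{proof}

The convergence of the function values, which is the main intermediate step in \cite{Pischke2026b}, comes out as a by-product. Almost surely, $(x_n)$ is bounded and $d(x_n,S_k)\to0$ for all $k$. As $F$ is Lipschitz on bounded sets, this gives $\limsup_nF(x_n)\leq\min F+1/k$ for all $k$, that is $F(x_n)\to\min F$.

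\end{document}
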